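\documentclass[aps,notitlepage,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\ox}{\otimes}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\oU}{\mathrm U}
\newcommand{\oO}{\mathrm O}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\USp}{\mathrm{Sp}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}
\title{Recurrent idle queries single out time reversal\\ in subgroup testing of quantum dynamics}
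\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The symmetry of an unknown unitary can be tested by querying it, and one expects each further query to lower the optimal error. Real qubit unitaries are a known exception: every odd-numbered query is \emph{idle}, leaving the error unchanged. In this paper, we determine which symmetry groups behave in this way. We test a proper closed subgroup of $\oU(d)$, containing the global phases, against Haar-random dynamics using forward queries. We prove that infinitely many queries are idle if and only if the subgroup consists of all unitaries that commute, up to a phase, with a time-reversal operator. For subgroups that are infinite modulo phases, we find every idle query. For $d\ge3$, unless the subgroup is a unitary, orthogonal or symplectic $2$-design, passing from $m\ge1$ to $m+1$ queries divides the optimal type-II error by at least $1+1/[d^3(m+d)]$. For the Clifford group on sufficiently many qubits, the idle queries are exactly those numbered $1,2,3,5$ and $9$. The results hold for parallel, adaptive and indefinite causal order strategies.
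\end{abstract}

\maketitle

\textbf{Introduction.---}
Time reversal has a special place among the symmetries of quantum physics. It is antiunitary, it carries no conserved charge, and it divides dynamics into the unitary, orthogonal and symplectic classes~\cite{dyson}. Deciding which class an unknown evolution belongs to is also a basic task in which quantum memory gives an exponential advantage~\cite{acq,cchl}.

Chen, Zhu, He, Liu and Wang~\cite{source} formulated symmetry detection as a hypothesis test between a subgroup and the full unitary group. For real qubit unitaries (T-symmetry), they found optimal type-II errors $1/3$, $1/6$ and $1/10$ with two, four and six queries. They also noticed that the third and fifth queries bring no improvement. For diagonal unitaries (Z-symmetry), every query they examined helps. Hayashi, Chen, Zhu and Wang~\cite{hayashi} expressed the optimal error for any closed subgroup as an optimization over its representations, and confirmed both qubit patterns for all query numbers. Cao \emph{et al.}~\cite{cao} have since studied the resources that optimal probes require for diagonal, orthogonal and qutrit Clifford groups.

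These works do not say whether the plateau is common or exceptional. The general formula does not readily decide this, since it involves branching multiplicities that are unknown for most subgroups. The question has been settled in one special situation, when the subgroup is a unitary design and the error has not yet started to fall. Larsen's alternative states that a proper subgroup which is a $2$-design is finite modulo phases~\cite{katz}, and the finite examples are classified~\cite{gt,bnrt}. Those results do not address plateaus that occur after the symmetry has become detectable.

In this paper, we ask when an additional query fails to help, allowing any closed subgroup, dimension and query number. We show that a plateau recurs forever only for the full orthogonal and symplectic groups, up to phases. For $d\ge3$, even one plateau after the first query forces the subgroup to be a $2$-design in one of the three classes above. This extends Larsen's alternative from the second query to every later one.

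\textbf{Idle queries in subgroup testing.---}
Let $d\ge2$, and let $K$ be a proper closed subgroup of $\oU(d)$. Global phases are unobservable, so we always assume that $K$ contains the scalar unitaries $\oU(1)$. A unitary $U$ is drawn once, from the Haar measure on $K$ (the null hypothesis) or on $\oU(d)$ (the alternative). A protocol calls $U$ a total of $m$ times, with no access to its inverse. We fix $\epsilon\in[0,1)$ and write $\beta^{(m)}_\epsilon$ for the least average type-II error among protocols with type-I error at most $\epsilon$.

Our starting point is Theorems 1 and 2 of Ref.~\cite{hayashi}, which give
\begin{equation}\label{eq:formula}
\begin{gathered}
\beta^{(m)}_\epsilon=\frac{1-\epsilon}{N_m},\qquad N_m=\max_\eta h_m(\eta),\\
h_m(\eta)=\frac1{d_\eta}\sum_{\lambda}d_\lambda n_{\eta,\lambda}.
\end{gathered}
\end{equation}
Here $\lambda$ runs over partitions of $m$ with at most $d$ rows, and $d_\lambda$ is the dimension of the corresponding representation $V_\lambda$ of $\oU(d)$. The irreducible representation $\eta$ of $K$ has dimension $d_\eta$ and multiplicity $n_{\eta,\lambda}$ in $V_\lambda$. In particular, $N_0=1$.

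We call query $t\ge1$ \emph{idle} if $\beta^{(t)}_\epsilon=\beta^{(t-1)}_\epsilon$. The protocol is optimized separately on the two sides.

A \emph{time-reversal group} is the group of all unitaries that commute up to a phase with a fixed antiunitary $\Theta$ satisfying $\Theta^2=\pm I$. In a suitable basis it is $\oU(1)\oO(d)$ or $\oU(1)\USp(d)$, where $\USp(d)$ is the compact symplectic group of $d\times d$ matrices. This is the convention of Refs.~\cite{acq,source}. The condition $U=U^T$ studied in Ref.~\cite{liu} does not define a group and is not considered here. Finally, $K$ is a \emph{$2$-design for} a group $G\supseteq K$ if the two groups have the same commutant on $\CC^d\ox\CC^d$.

\textbf{Main Results.---}
The first theorem shows that the sequence of optimal errors recognizes time reversal.

\begin{theorem}\label{thm:main}
Let $\oU(1)\subseteq K\subsetneq\oU(d)$ be a closed subgroup. Infinitely many queries are idle if and only if $K$ is a time-reversal group. In that case, the idle queries are exactly the odd ones.
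\end{theorem}

It follows from a finer classification, summarized in Table~\ref{tab:idle}.

\begin{theorem}\label{thm:class}
Let $K$ be as in Theorem~\ref{thm:main}. The first query is idle if and only if $K$ acts irreducibly on $\CC^d$.

(i) If $K/\oU(1)$ is infinite, query $t\ge2$ is idle in exactly two cases. Either $K$ is a time-reversal group and $t$ is odd, or $d$ is even, $K$ is conjugate to $\oU(1)\SO(d)$, and $t$ is odd with $t\le d-3$.

(ii) If $K/\oU(1)$ has finite order $q$, no query $t\ge q-1$ is idle.
\end{theorem}

Commuting with a time reversal is therefore not sufficient. Every spin-$j$ rotation does so, yet for $j\ge3/2$ every query after the first helps in testing the group of these rotations.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
\textbf{Proper subgroup, up to phases}&\textbf{Idle queries}\\ \hline
$\oO(d)$, or $\USp(d)$ with $d\ge4$& all odd $t$\\ \hline
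$\SO(d)$, $d$ even& odd $t\le d-3$\\ \hline
Any other infinite irreducible group& $1$\\ \hline
Any reducible group& none\\ \hline
$n$-qubit Clifford group, $n$ large& $1,2,3,5,9$\\ \hline
\end{tabular}
\caption{Queries that leave the optimal type-II error unchanged.}
\label{tab:idle}
\end{table}

\textbf{Two copies control every later query.---}
The main step is a lower bound on the value of one query. Its hypothesis involves only two copies of the system, while its conclusion holds for every $m\ge1$.

\begin{theorem}\label{thm:gain}
Let $K$ be as in Theorem~\ref{thm:main}, with $d\ge3$. Suppose that $K$ is not a $2$-design for $\oU(d)$ or for any time-reversal group containing it. Then for every $m\ge1$,
\begin{equation}\label{eq:gain}
\frac{\beta^{(m)}_\epsilon}{\beta^{(m+1)}_\epsilon}\ge1+\frac1{d^3(m+d)}.
\end{equation}
If $K$ is reducible, the ratio is at least $1+1/(m+d)$ for all $d\ge2$ and $m\ge0$.
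\end{theorem}

At fixed $d$, the order $1/m$ cannot be improved, because $N_m\le\sum_\lambda d_\lambda^2$ grows only polynomially.

The proof does not identify the maximizer in Eq.~\eqref{eq:formula}. We interpret $h_m(\eta)$ as a count of $K$-covariant polynomials in a matrix $Z$. An idle query forces certain covariants of degree $m+1$ to vanish on the kernel of every singular $Z$. We construct such covariants by applying an operator in the two-copy commutant to the gradients of those of degree $m$. An intersection argument in projective space shows that these gradients miss at most one direction. If a direction is missed in a way that keeps the query idle, it depends linearly on the kernel vector. It then defines a bilinear form preserved by $K$ up to a phase, which is a time reversal. All proofs are given in the appendix.

\textbf{Explicit Examples.---}
We next describe the groups in Table~\ref{tab:idle} that have idle queries beyond the first.

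\textit{T-symmetry.} Put $b_\pm(k)=\binom{k+c_\pm}{c_\pm}$ for $k\ge0$ and $b_\pm(k)=0$ for $k<0$, where $c_\pm=d(d\pm1)/2-1$. To complete the classification, we evaluate Eq.~\eqref{eq:formula} in three cases:
\begin{equation}\label{eq:classical}
\begin{aligned}
\oO(d):\ &N_m=b_+(\lfloor m/2\rfloor),\\
\USp(d):\ &N_m=b_-(\lfloor m/2\rfloor),\\
\SO(d):\ &N_m=b_+(\lfloor m/2\rfloor)+b_+(\lceil m/2\rceil-d/2).
\end{aligned}
\end{equation}
The last two lines assume that $d$ is even. At $d=2$, the first and third lines recover the T- and Z-symmetry errors of Refs.~\cite{source,hayashi}, since $\oU(1)\SO(2)$ is conjugate to the diagonal group. The second term for $\SO(d)$ comes from the orientation that this group preserves, and it ends the plateaus at query $d-1$.

\textit{Clifford symmetry.} Finite designs escape Theorem~\ref{thm:gain}, and they can have isolated idle queries after they have become detectable.

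\begin{theorem}\label{thm:clifford}
For all sufficiently large $n$, the idle queries for the $n$-qubit Clifford group are exactly $1,2,3,5$ and $9$.
\end{theorem}

The first three reflect the $3$-design property~\cite{zhu,webb}. The last two come from the extended Hamming codes of lengths $4$ and $8$, which are familiar from Clifford invariant theory~\cite{nrs,zkgg}. The fifth query has a known counterpart for states: a Clifford orbit that is a projective $4$-design is also a $5$-design~\cite{zkgg}.

\textbf{Error tolerance and causal order.---}
Equation~\eqref{eq:formula} holds for parallel, adaptive and indefinite causal order strategies, with the type-I constraint imposed on average or in the worst case~\cite{hayashi}. The tolerance enters only through the factor $1-\epsilon$. All four theorems therefore hold in each of these settings for every $\epsilon<1$.

\textbf{Concluding remarks.---}
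Among proper closed subgroups, the plateau observed for real qubit unitaries recurs indefinitely only for the full time-reversal groups. For $d\ge3$, every other subgroup either gains from each query after the first, or is a unitary, orthogonal or symplectic $2$-design with finitely many idle queries. The proof does not use the classification of finite simple groups.

We have not listed the idle queries of every finite group. For the remaining finite $2$-designs, and for finite irreducible qubit groups, we have only the bound in Theorem~\ref{thm:class}(ii). It would be interesting to know whether an absolute constant can replace that bound when $d\ge3$.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Appendix for\\ ``Recurrent idle queries single out time reversal in subgroup testing of quantum dynamics''}
\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
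\setcounter{secnumdepth}{4}

Section~\ref{sec:pre} translates the problem into one about polynomials. Section~\ref{sec:gain} proves Theorem~\ref{thm:gain}, Section~\ref{sec:class} proves Theorems~\ref{thm:main} and~\ref{thm:class}, and Section~\ref{sec:cliff} proves Theorem~\ref{thm:clifford}.

\section{Preliminaries and notation}\label{sec:pre}

Elements of $V=\CC^d$ are columns, and elements of $V^*$ are rows. The variable $Z$ is a complex $d\times d$ matrix with rows $z_1,\dots,z_d$. For a polynomial $f(Z)$, let $\nabla_cf\in V$ be the column with entries $\partial f/\partial Z_{cj}$.

A statement holds at a \emph{general} point if it holds on a nonempty Zariski-open set. We use two standard dimension theorems. Every fiber of a surjective morphism $X\to Y$ of irreducible varieties has dimension at least $\dim X-\dim Y$. Two closed subvarieties of $\PP^{d-1}$ meet if their dimensions add up to at least $d-1$.

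The polynomial $\det Z$ is irreducible, so it divides every polynomial that vanishes on the singular matrices. If $Z$ has rank $d-1$ and kernel $\CC v$, its adjugate and the gradients of the determinant are
\begin{equation}\label{eq:adj}
\adj Z=v\kappa,\qquad \nabla_c\det(Z)=\kappa_cv
\end{equation}
for some nonzero row $\kappa$.

\subsection{Covariant polynomials}

Let $\eta$ be a representation of $K$ on $V_\eta$, possibly reducible. Define $\cP_m(\eta)$ to be the space of homogeneous polynomial maps $Z\mapsto F(Z)\in V_\eta^*$ of degree $m$ such that
\begin{equation}
F(Zk)=F(Z)\eta(k)\qquad(k\in K).
\end{equation}
We write $F_\xi(Z)=F(Z)\xi$ for $\xi\in V_\eta$. Averaging over $K$ shows that $\cP_m(\eta)$ is spanned by the maps
\begin{equation}\label{eq:span}
Z\mapsto\bra yZ^{\ox m}T,\qquad y\in V^{\ox m},\quad T\in\operatorname{Hom}_K(V_\eta,V^{\ox m}).
\end{equation}
By the Cauchy identity~\cite{macdonald}, the homogeneous polynomials of degree $m$ decompose under right translation as $\bigoplus_\lambda V_\lambda^{\oplus d_\lambda}$. An element of $\cP_m(\eta)$ is an intertwiner $\xi\mapsto F_\xi$ into this space. Hence
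\begin{equation}
h_m(\eta)=\dim\cP_m(\eta)/d_\eta .
\end{equation}
We use this as the definition for reducible $\eta$. The value is then a weighted average over the irreducible constituents, so $h_m(\eta)\le N_m$ still holds. An irreducible $\eta$ with $h_m(\eta)=N_m$ is called \emph{optimal at $m$}.

\subsection{The gain from one query}

For $H\in\cP_{m+1}(\eta\ox V)$, let $\rho(H)$ be the function
\begin{equation}
(Z,\xi,v)\mapsto H(Z)(\xi\ox v),\qquad\text{defined on the triples with }Zv=0 .
\end{equation}
The map $\rho$ is linear.

\begin{lemma}\label{lem:increment}
If $\eta$ is optimal at $m$, then $N_{m+1}\ge N_m+(\rank\rho)/(d\,d_\eta)$. In particular, $\rho=0$ if query $m+1$ is idle.
\end{lemma}
\begin{proof}
The map $(F_1,\dots,F_d)\mapsto\sum_aF_a(Z)\ox z_a$ sends $\cP_m(\eta)^d$ into $\ker\rho$. It is injective because the rows of an invertible matrix are independent. Thus $\dim\cP_{m+1}(\eta\ox V)\ge d\dim\cP_m(\eta)+\rank\rho$. Divide by $d\,d_\eta$.
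\end{proof}

Divisibility by the determinant hides a polynomial from $\rho$. The next lemma limits how many polynomials are hidden. Write $\cP=\cP_m(\eta)$, and let $\cP^{(j)}$ be the subspace of maps divisible by $(\det Z)^j$.

\begin{lemma}\label{lem:layers}
Suppose that $\phi=g/\det^p$ satisfies $\phi(Zk)=\phi(Z)$ for $k\in K$, where $p\ge1$ and $g$ is a homogeneous polynomial of degree $pd$ not divisible by $\det$. Then
\begin{equation}
\dim(\cP/\cP^{(p)})\ge\frac{d}{m+d}\dim\cP .
\end{equation}
\end{lemma}
\begin{proof}
Multiplication by $\phi^j$ preserves degree and covariance, and lowers the order of divisibility by exactly $jp$. It therefore embeds $\cP^{(jp)}/\cP^{((j+1)p)}$ into $\cP/\cP^{(p)}$. At most $m/d+1$ of these quotients are nonzero.
\end{proof}

\section{Lower bound on the gain}\label{sec:gain}

\subsection{Gradients at singular matrices}

\begin{lemma}\label{lem:gradient}
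Let $K$ act irreducibly on $V$. Let $\cW$ be a space of homogeneous polynomials of degree $m\ge1$ that is stable under right translation by $K$, and suppose that some element of $\cW$ is not divisible by $\det$. For $v\neq0$, set
\begin{equation}
\Gamma_v=\operatorname{span}\{\nabla_cf(Z): f\in\cW,\ 1\le c\le d,\ Zv=0\}.
\end{equation}
Then $\dim\Gamma_v\ge d-1$ for general $v$.
\end{lemma}
\begin{proof}
Choose $Z_0$ of least rank $\ell$ such that $f_0(Z_0)\ne0$ for some $f_0\in\cW$. Then $1\le\ell\le d-1$. Let $Y_0\subset V^*$ be the row space of $Z_0$. The spaces $\{Z:Zv=0\}$ form a vector bundle over $\PP(V)$. Consequently $\dim\Gamma_v$ is lower semicontinuous, and
\begin{equation}
\cZ=\{([u],[v])\in\PP(V^*)\times\PP(V):u\Gamma_v=0\}
\end{equation}
is closed. Let $X_u\subseteq\PP(V)$ be its fiber over $[u]$.

\emph{Step 1: no point of $\cZ$ satisfies both $u\in Y_0$ and $Y_0v=0$.}
Suppose there is such a point, and choose $w\in V$ with $uw=1$. The matrices $Z_s=Z_0-s(Z_0w)u$ all annihilate $v$, so
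\begin{equation}
\frac{d}{ds}f_0(Z_s)=-\sum_c(Z_0w)_c\,u\nabla_cf_0(Z_s)=0 .
\end{equation}
Hence $f_0(Z_1)\neq0$. The rows of $Z_1$ lie in $Y_0$ and annihilate $w$, whereas $u\in Y_0$ does not annihilate $w$. Thus $\rank Z_1<\ell$, a contradiction.

\emph{Step 2: $\dim X_u\le\ell-1$ for every $u\ne0$.}
Let $\Gamma$ be the span of all $\nabla_cf(Z)$ with $f\in\cW$ and $\rank Z\le\ell$. The gradient of $Z\mapsto f(Zk)$ is $k(\nabla_cf)(Zk)$, so $\Gamma$ is $K$-invariant. It is nonzero by Euler's identity $\sum_cz_c\nabla_cf_0=mf_0$ at $Z_0$. Hence $\Gamma=V$. If $\dim X_u\ge\ell$, then $X_u$ meets $\PP(\ker Z)$ whenever $\rank Z\le\ell$. This gives $u\Gamma=0$, which is impossible.

\emph{Step 3: a dimension count.}
Suppose the lemma fails. Then $\dim\Gamma_v\le d-2$ for every $v$, so every fiber of $\cZ\to\PP(V)$ has positive dimension. Some irreducible component $\cZ_0$ therefore maps onto $\PP(V)$ and has dimension at least $d$. We show that $\cZ_0$ contains a point excluded by Step 1. This is an instance of the positivity criterion for multidegrees~\cite{multi}, and we prove it directly.

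Let $\mathrm{Gr}$ be the Grassmannian of $\ell$-dimensional subspaces of $V^*$, and put
\begin{equation}
\mathcal I=\{([u],[v],Y)\in\cZ_0\times\mathrm{Gr}:Yv=0\}.
\end{equation}
This is a Grassmann bundle over $\cZ_0$. It is irreducible and projective, of dimension $\dim\cZ_0+\dim\mathrm{Gr}-\ell$. Let $\mathcal I'$ be its image in $\PP(V^*)\times\mathrm{Gr}$.

Fix $([u],[v])\in\cZ_0$. By Step 2, intersecting $X_u$ with $\ell$ general hyperplanes through $[v]$ leaves a finite set. So $\mathcal I\to\mathcal I'$ has a nonempty finite fiber, and $\dim\mathcal I'=\dim\mathcal I$.

The map $\mathcal I'\to\mathrm{Gr}$ is onto, since $\cZ_0\to\PP(V)$ is onto and $\ell<d$. Its fiber over $Y_0$ is thus a closed subset of $\PP(V^*)$ of dimension at least $d-\ell$. This fiber meets $\PP(Y_0)$, which has dimension $\ell-1$, contradicting Step 1.
\end{proof}

\subsection{Operators on two copies}

Let $\mathcal C$ be the commutant of $\{k\ox k:k\in K\}$. For $A\in\mathcal C$ and $v\neq0$, define the linear map
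\begin{equation}
A_v:V\to(V/\CC v)^{\ox2},\qquad w\mapsto\text{the image of }A(v\ox w).
\end{equation}
Its rank is lower semicontinuous in $v$, so it is largest for general $v$.

\begin{lemma}\label{lem:rank}
Let $d\ge3$ and let $K$ act irreducibly. If $\rank A_v\le1$ for all $A\in\mathcal C$ and all $v\ne0$, then $K$ is a $2$-design for $\oU(d)$ or for a time-reversal group containing $K$.
\end{lemma}
\begin{proof}
Let $S$ be $\Sym^2V$ or $\Lambda^2V$, and write $vw$ for the projection of $v\ox w$ onto $S$. The kernel of $S\to(V/\CC v)^{\ox2}$ is $vV$. Suppose that $S=L\oplus L'$ is an orthogonal decomposition into nonzero invariant subspaces, and let $A$ be the projector onto $L$. If $S=\Lambda^2V$, then $d\ge4$, since $\Lambda^2\CC^3\cong V^*\ox\det$ is irreducible.

\emph{Step 1: there is a symmetric or antisymmetric bilinear form $\omega$, either zero or nondegenerate, such that $\omega(v,w)=0$ implies $A_vw=0$.}
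If every $A_v$ vanishes, take $\omega=0$. Otherwise $v\mapsto\ker A_v$ is a $K$-equivariant rational map $\varphi$ from $\PP(V)$ to the space $\PP(V^*)$ of hyperplanes.

Take a general $v_0$ and a nonzero $\tau$ in the image of $A_{v_0}$. This is a symmetric tensor in dimension at least two, or an antisymmetric tensor in dimension at least three. It therefore stays nonzero modulo a general vector $v_1$. Choose rows $y,y'$ annihilating $v_0$ and $v_1$ with $(y\ox y')\tau\neq0$. On the line through $[v_0]$ and $[v_1]$, the map $\varphi$ is represented by the functional
\begin{equation}
w\mapsto(y\ox y')A(v\ox w),
\end{equation}
which is linear in $v$.

Write $\varphi$ using coprime homogeneous polynomials. A general line avoids their common zeros, so their degree is at most one. Degree zero would give an invariant hyperplane. Thus $\varphi(v)=[\omega(v,\cdot)]$ for a bilinear form $\omega$ that is unique up to scale, and $K$ preserves $\omega$ up to scalars. By irreducibility and Schur's lemma, $\omega$ is nondegenerate and $\omega^T=\pm\omega$. The implication holds at general points of the irreducible quadric $\omega(v,w)=0$, and hence at all its points with $v\neq0$.

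\emph{Step 2: $L$ or $L'$ is a line.}
Let $v,w$ be independent with $\omega(v,w)=0$. Applying Step 1 in both orders gives
\begin{equation}
A(vw)\in vV\cap wV=\CC\,vw .
\end{equation}
So $vw$ lies in $L$ or in $L'$. The variety $\{\omega(v,w)=0\}\subseteq V\times V$ is irreducible and independent pairs are dense in it. All these products therefore lie in the same summand. A functional on $S$ annihilating that summand is a bilinear form vanishing on the variety, so it is a multiple of $\omega$. The other summand thus has dimension one.

\emph{Step 3: conclusion.}
Whenever $S$ is reducible, $\dim S\ge6$ and every nonzero proper invariant subspace has dimension or codimension one. Hence $S$ is irreducible or is the sum of a line and an irreducible subspace.

An invariant line in $\Sym^2V$ or $\Lambda^2V$ is spanned by a matrix $J=\pm J^T$ such that $kJk^T$ is a phase times $J$ for all $k\in K$. Since $JJ^\dagger$ commutes with $K$, we may take $J$ unitary. Suppose both signs occurred. Then $X=J_+J_-^{-1}$ would be nonscalar and would commute with $K$ up to phases, so $A=X\ox X^{-1}\in\mathcal C$. For $v$ not an eigenvector of $X$, the map $A_v$ would have rank $d-1\ge2$. This is excluded.

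If neither sign occurs, $V\ox V$ has two inequivalent irreducible summands, and $K$ is a $2$-design for $\oU(d)$. If one sign occurs, $K$ lies in the time-reversal group $G$ of the antiunitary $\Theta v=J\bar v$. Then $V\ox V$ has three irreducible summands of distinct dimensions, and each is $G$-invariant. So $K$ is a $2$-design for $G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}

Fix $\eta$ optimal at $m$, and let $\cP=\cP_m(\eta)$, so that $\dim\cP=d_\eta N_m$.

\emph{Reducible groups.}
Let $B$ be a nonscalar operator commuting with $K$. For $F\in\cP$, the map $F(Z)\ox z_1B$ belongs to $\cP_{m+1}(\eta\ox V)$. Suppose it lies in $\ker\rho$. If $v$ is not an eigenvector of $B$, then $z_1Bv$ is a nonzero linear function on $\{Z:Zv=0\}$, so $F$ vanishes on that space. The union of these spaces is dense among singular matrices. Hence $F\in\cP^{(1)}$, and $\rank\rho\ge\dim(\cP/\cP^{(1)})$.

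By Eq.~\eqref{eq:adj}, some entry of $ZBZ^{-1}$ satisfies the hypothesis of Lemma~\ref{lem:layers} with $p=1$. Lemma~\ref{lem:increment} now gives $N_{m+1}\ge N_m[1+1/(m+d)]$.

\emph{Irreducible groups.}
By Lemma~\ref{lem:rank}, we can fix $A\in\mathcal C$ with $\rank A_v\ge2$ for general $v$. For $F\in\cP$ and $1\le a,b,c\le d$, define
\begin{equation}
H^F_{abc}(Z)(\xi\ox v)=(z_a\ox z_b)\,A\,\bigl(v\ox\nabla_cF_\xi(Z)\bigr).
\end{equation}
This has degree $m+1$. Differentiating $F_\xi(Zk)=F_{\eta(k)\xi}(Z)$ gives $k(\nabla_cF_\xi)(Zk)=\nabla_cF_{\eta(k)\xi}(Z)$. Since $A$ commutes with $k\ox k$, it follows that $H^F_{abc}\in\cP_{m+1}(\eta\ox V)$.

Let $\mathcal N\subseteq\cP$ consist of those $F$ for which all $d^3$ functions $\rho(H^F_{abc})$ vanish. Then
\begin{equation}\label{eq:codim}
\dim(\cP/\mathcal N)\le d^3\rank\rho .
\end{equation}
If $\ker Z=\CC v$, the rows of $Z$ span the annihilator of $v$. Each $F\in\mathcal N$ therefore satisfies
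\begin{equation}\label{eq:kill}
A_v\nabla_cF_\xi(Z)=0
\end{equation}
for such $Z$, and by continuity whenever $Zv=0$. Take $\cW=\{F_\xi:\xi\in V_\eta\}$. Then $\Gamma_v\subseteq\ker A_v$ has dimension at most $d-2$ for general $v$. Lemma~\ref{lem:gradient} forces $\det$ to divide $F$. Thus $\mathcal N\subseteq\cP^{(1)}$.

The entries of $\Phi(Z)=Z^{\ox2}A(Z^{-1})^{\ox2}$ are right $K$-invariant rational functions of degree zero, with denominators dividing $\det^2$. They are not all polynomials, since otherwise $Z^{\ox2}A=\Phi(Z)Z^{\ox2}$ would give $A_v=0$ for all $v$. By Eq.~\eqref{eq:adj}, the numerator $(\det Z)^2\Phi(Z)$ at a matrix of rank $d-1$ equals $Z^{\ox2}A(v\ox v)(\kappa\ox\kappa)$. There are two cases.

If $A_vv=0$ for all $v$, this numerator is divisible by $\det$. Some entry of $\Phi$ then has a pole of order exactly $p=1$.

Otherwise $A_vv\ne0$ for general $v$, and some entry has a pole of order exactly $p=2$. In this case, write $F\in\mathcal N$ as $F=\det\cdot F'$. At a matrix of rank $d-1$, Eqs.~\eqref{eq:adj} and~\eqref{eq:kill} give $F'_\xi(Z)\,\kappa_c\,A_vv=0$ for all $c$. So $\det$ also divides $F'$.

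In both cases $\mathcal N\subseteq\cP^{(p)}$, and Lemma~\ref{lem:layers} applies with this $p$. By Eq.~\eqref{eq:codim},
\begin{equation}
\rank\rho\ge\frac{d_\eta N_m}{d^2(m+d)} .
\end{equation}
Lemma~\ref{lem:increment} gives Eq.~\eqref{eq:gain}. \qed

\section{Classification of idle queries}\label{sec:class}

\subsection{Orthogonal and symplectic groups}

Adjoining phases does not change Eq.~\eqref{eq:formula}, so we may omit them here. The arguments in this subsection use standard tools from branching theory.

\begin{proposition}\label{prop:classical}
The formulas in Eq.~\eqref{eq:classical} hold for all $m\ge0$.
\end{proposition}
\begin{proof}
\emph{The group $\oO(d)$.}
Let $\eta$ be any representation. The characters of the diagonal sign matrices are indexed by subsets of $\{1,\dots,d\}$. Since $\oO(d)$ contains the permutation matrices, the multiplicity of such a character in $\eta$ depends only on the size $j$ of the subset. Call it $w_j$, so that $\sum_j\binom djw_j=d_\eta$.

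By the QR decomposition of real matrices, a highest weight vector generates $V_\lambda$ under $\oO(d)$. An intertwiner $V_\lambda\to V_\eta$ is determined by the image of this vector. Hence the space of intertwiners has dimension at most $w_j$, where $j$ is the number of odd rows of $\lambda$.

By Littlewood's identity, $\Sym^k(\Sym^2V)$ is the multiplicity-free sum of the $V_\mu$ with $|\mu|=2k$ and all rows even~\cite{macdonald}. Its dimension is $b_+(k)$. By Pieri's rule, tensoring it with $\Lambda^jV$ gives the multiplicity-free sum of the $V_\lambda$ with $|\lambda|=2k+j$ and exactly $j$ odd rows. Therefore
\begin{equation}\label{eq:pieri}
\dim\cP_m(\eta)\le\sum_{j\equiv m\ (\mathrm{mod}\ 2)}\binom dj w_j\,b_+\Bigl(\frac{m-j}2\Bigr)\le d_\eta\,b_+(\lfloor m/2\rfloor).
\end{equation}
Conversely, consider the maps $p(ZZ^T)\,z_{a_1}\wedge\dots\wedge z_{a_j}$, where $p$ runs over monomials in the independent entries of a symmetric matrix and $a_1<\dots<a_j$. They are linearly independent, so
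\begin{equation}\label{eq:wedge}
\dim\cP_m(\Lambda^jV)\ge\binom dj\,b_+\Bigl(\frac{m-j}2\Bigr)\qquad(j\equiv m\bmod2).
\end{equation}
Taking $j\in\{0,1\}$ proves the first formula.

\emph{The group $\SO(d)$, with $d$ even.}
Induce a representation $\eta$ to a representation $\tilde\eta$ of $\oO(d)$. This doubles its dimension and, by Frobenius reciprocity, preserves $\dim\cP_m$. Since $\tilde\eta\cong\tilde\eta\ox\det$, its multiplicities satisfy $w_j=w_{d-j}$. The first inequality in Eq.~\eqref{eq:pieri} gives
\begin{equation}
h_m(\eta)\le\max_{\substack{0\le j\le d\\ j\equiv m\ (\mathrm{mod}\ 2)}}\Bigl[b_+\Bigl(\frac{m-j}2\Bigr)+b_+\Bigl(\frac{m-d+j}2\Bigr)\Bigr].
\end{equation}
The sequence $b_+$ is convex on the integers, since its second differences have generating function $(1-x)^{-(c_+-1)}$. The bracket is thus convex in $j$ and symmetric under $j\mapsto d-j$. It is largest at the admissible $j\in\{0,1\}$. For this $j$, take $\eta=\Lambda^jV$. Then $\tilde\eta=\Lambda^jV\oplus\Lambda^{d-j}V$, and Eq.~\eqref{eq:wedge} shows that the bound is attained.

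\emph{The group $\USp(d)$.}
Let the symplectic form $J$ pair consecutive basis vectors, and put $r=\lfloor m/2\rfloor$. The homogeneous polynomials of degree $r$ in the $c_-+1$ independent entries of $ZJZ^T$ are invariant. Hence $N_m\ge N_{2r}\ge b_-(r)$.

For the upper bound, choose a local real submanifold $\Sigma\subset\oU(d)$ through $I$ that is transverse to $\oU(1)\USp(d)$ and has the complementary dimension $c_-$. The Taylor coefficients of $F|_\Sigma$ at $I$ through order $r$ are $d_\eta b_-(r)$ linear functionals of $F\in\cP_m(\eta)$. It suffices to show that $F=0$ when they all vanish.

In that case, covariance and homogeneity imply that all derivatives of $F|_{\oU(d)}$ through order $r$ vanish at every $k\in\USp(d)$. Let $D=\operatorname{diag}(t_1,t_1',t_2,t_2',\dots)$, and let $\xi$ be a weight vector for the diagonal torus of $\USp(d)$. In the polynomial $F_\xi(kD)$, the weight fixes the difference between the exponents of $t_i$ and $t_i'$. So $F_\xi(kD)$ is a monomial times a polynomial of degree at most $r$ in the products $t_it_i'$. All derivatives of the latter polynomial through order $r$ vanish at $(1,\dots,1)$, so it is zero.

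By the Cartan decomposition~\cite{helgason}, every unitary has the form $kDk'$ with $k,k'\in\USp(d)$ and $D$ diagonal. Thus $F$ vanishes on $\oU(d)$, and hence everywhere.
\end{proof}

\subsection{Finite groups}

\begin{lemma}\label{lem:finite}
Let $K/\oU(1)$ have order $q$, with coset representatives $k_1=I,k_2,\dots,k_q$. Query $t$ is not idle if the tensors $(Z_0k_i)^{\ox t}$ are linearly independent for some singular matrix $Z_0$. Such a matrix exists whenever $t\ge q-1$.
\end{lemma}
\begin{proof}
Let $\eta$ be optimal at $t-1$, and put $\zeta=\eta\ox V$. The phase $e^{i\theta}$ acts on $\zeta$ as $e^{it\theta}$. By independence, there is a homogeneous polynomial $p$ of degree $t$ with $p(Z_0k_i)=\delta_{i1}$. For any $y\in V_\zeta^*$, the map
\begin{equation}
H(Z)=\sum_{i=1}^qp(Zk_i)\,y\,\zeta(k_i)^{-1}
\end{equation}
does not depend on the representatives and belongs to $\cP_t(\zeta)$. Since $H(Z_0)=y$ is arbitrary and $Z_0$ is singular, $\rho\ne0$. Now apply Lemma~\ref{lem:increment}.

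For the last claim, take $Z_0$ of rank one, with row space spanned by a row that is not a left eigenvector of any of $k_2,\dots,k_q$. The matrices $Z_0k_i$ are pairwise nonproportional. For $t\ge q-1$, a product of $t$ linear forms can be chosen to vanish at all of them except any prescribed one. This proves independence.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:class}}

By Eq.~\eqref{eq:formula}, $N_1=1$ if and only if $V$ is irreducible. Theorem~\ref{thm:class}(ii) is Lemma~\ref{lem:finite}.

Suppose that $K/\oU(1)$ is infinite and that some query $t\ge2$ is idle. If $d=2$, the only infinite proper closed subgroups of $\oU(2)/\oU(1)\cong\SO(3)$ are a circle and its normalizer. So $K$ is conjugate to $\oU(1)\SO(2)$ or $\oU(1)\oO(2)$.

If $d\ge3$, Theorem~\ref{thm:gain} shows that $K$ is a $2$-design for a group $G$ that is $\oU(d)$ or a time-reversal group. We finish with Larsen's argument~\cite{katz}. The commutants of $K$ on $V\ox V$ and on $V\ox V^*$ both have dimension $\int_K|\tr k|^4dk$, which equals $2$ or $3$, respectively. Under $G$, the space $V\ox V^*$ already splits into that many nonzero summands. One of them is the traceless part $\mathfrak g_0$ of the complexified Lie algebra of $G$. Hence $\mathfrak g_0$ is irreducible under $K$.

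The traceless part of the complexified Lie algebra of $K$ is a nonzero invariant subspace of $\mathfrak g_0$. So $K$ contains the identity component of $G$. The group $G$ is connected except in the orthogonal case with $d$ even, where $\oU(1)\SO(d)$ has index two. Since $K$ is proper, it is a time-reversal group, or it is conjugate to $\oU(1)\SO(d)$ with $d$ even.

It remains to read off the idle queries from Proposition~\ref{prop:classical}. The symplectic case has $d\ge4$, because $\oU(1)\USp(2)=\oU(2)$. The relevant sequence $b_\pm$ is therefore strictly increasing on $k\ge-1$. For time-reversal groups, exactly the odd queries are idle. For $\SO(d)$, no even query is idle, and query $t=2k+1$ is idle exactly when $k+1<d/2$, that is, when $t\le d-3$. This proves Theorem~\ref{thm:class}, and Theorem~\ref{thm:main} follows. \qed

\section{The Clifford group}\label{sec:cliff}

Let $d=2^n$, and let $K$ be the Clifford group with all phases. Its quotient by the Pauli operators and phases is $\mathrm{Sp}(2n,\FF_2)$, and $|K/\oU(1)|\le2^{2n^2+3n}$. For a set $S$ of tensor positions, let $P^S$ apply the Hermitian Pauli string $P$ at every position in $S$. When $|S|$ is even, put
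\begin{equation}
R_S=\frac1d\sum_PP^S .
\end{equation}
We use three known facts. The group $K$ is a unitary $3$-design~\cite{zhu,webb}. The operators $R_S$ generate its commutant on $V^{\ox t}$~\cite{bittel}. For fixed $t$, the dimension of that commutant is bounded independently of $n$~\cite{gnw}.

Label the basis of $V^{\ox t}$ by strings $x$ with letters $x_i\in\FF_2^n$. Put $s=\sum_{i\in S}x_i$, and let $x+a1_S$ be the string obtained by adding $a$ to each letter in $S$. Writing $P=i^{a\cdot b}\sigma_x^a\sigma_z^b$ and summing over $b$ gives
\begin{equation}\label{eq:RS}
R_S\ket x=
\begin{cases}
\delta_{s,0}\sum_a\ket{x+a1_S},&|S|\equiv0\pmod4,\\
\ket{x+s1_S},&|S|\equiv2\pmod 4.
\end{cases}
\end{equation}
In particular, $R_S$ is a swap when $|S|=2$. Theorem~\ref{thm:clifford} follows from the next two propositions.

\begin{proposition}
For sufficiently large $n$, if query $m+1$ is idle, then $m\in\{0,1,2,4,8\}$.
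\end{proposition}
\begin{proof}
First let $m>\sqrt d$. For $k\in K$, the number $|\tr k|^2$ is the trace of conjugation by $k$, which is a signed permutation of the Pauli basis. Unless $k$ is a Pauli operator up to phase, the fixed Pauli labels form a proper subspace. Nonscalar Pauli operators are traceless. Thus $|\tr k|\le d/\sqrt2$ for every nonscalar $k\in K$.

Take $Z_0=I-\ket0\bra0$. For distinct coset representatives, the normalized Hilbert--Schmidt overlaps of the matrices $Z_0k_i$ have modulus at most $(d/\sqrt2+1)/(d-1)$. This is at most $3/4$ for $d\ge64$. For large $n$, we have $2^{2n^2+3n}(3/4)^{\sqrt d}<1$. The Gram matrix of the $(m+1)$-th tensor powers is then strictly diagonally dominant. By Lemma~\ref{lem:finite}, query $m+1$ is not idle.

Now let $3\le m\le\sqrt d$, and suppose that query $m+1$ is idle. Let $W\subseteq V^{\ox m}$ be a copy of a representation optimal at $m$. By the $2$-design property, each two-position marginal of the maximally mixed state on $W$ is invariant under all $U\ox U$. Two given letters therefore agree with probability at most $2/(d+1)$. Since $m(m-1)<d+1$, some $\psi\in W$ has a nonzero coefficient at a string $x$ with distinct letters.

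By Lemma~\ref{lem:increment}, $\rho=0$. Apply this to the covariants in Eq.~\eqref{eq:span}, with $T=R_S|_{W\ox V}$ and $Z=I-\ket c\bra c$. We find that, for every even set $S$ and every letter $c$,
\begin{equation}\label{eq:letter}
\text{each string in the support of }R_S(\psi\ox\ket c)\text{ contains the letter }c .
\end{equation}

Take distinct $i,j,k\le m$, and set $S=\{i,j,k,m+1\}$ and $c=x_i+x_j+x_k$. Choose $a\notin\{0,c+x_i,c+x_j,c+x_k\}$. By Eq.~\eqref{eq:RS}, the string $(x,c)+a1_S$ occurs in $R_S(\psi\ox\ket c)$. There is no cancellation, because its last letter determines $a$. None of its letters in $S$ equals $c$, so Eq.~\eqref{eq:letter} shows that $c$ is a letter of $x$. The letters of $x$ are thus closed under triple sums. They form an affine subspace $\mathcal A\subset\FF_2^n$, and $m$ is a power of two.

If $m\ge16$, choose five affinely independent letters. Let $S$ consist of their positions and $m+1$, and take $c\notin\mathcal A$. Then $R_S$ permutes the basis strings, so the image of $(x,c)$ occurs in $R_S(\psi\ox\ket c)$. In this image, each of the five letters becomes $c$ plus the sum of the other four, which differs from $c$. The last letter is the sum of all five and lies in $\mathcal A$, as do the unchanged letters. This contradicts Eq.~\eqref{eq:letter}. Hence $m\in\{4,8\}$.
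\end{proof}

\begin{proposition}
For sufficiently large $n$, queries $1,2,3,5$ and $9$ are idle.
\end{proposition}
\begin{proof}
The $3$-design property gives $N_0=\dots=N_3=1$. Let $m\in\{4,8\}$, and let $C$ be the extended Hamming code of length $m$, viewed as a family of subsets. For $m=4$ it is $\{0000,1111\}$, and for $m=8$ it is the $[8,4,4]$ code. In both cases, all weights are divisible by four, the full set belongs to $C$, and every coset has a representative of weight at most two.

The operators $P^S$ with $S\in C$ define a stabilizer code $\cL\subset V^{\ox m}$ of dimension $d^{m-2\dim C}$. This equals $d^2$ for $m=4$ and $1$ for $m=8$. The group $K$ permutes these operators, so it preserves $\cL$, and the Pauli operators act trivially on $\cL$. Let $\eta$ be an irreducible subrepresentation of $\cL$, with inclusion $f$. An operator on $V_\eta\ox V$ commuting with the Pauli operators has the form $B\ox I$. Hence $\eta\ox V$ is irreducible.

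Every even subset of $\{1,\dots,m+1\}$ is congruent modulo $C$ to a set of size zero or two. So $R_S(f\ox I)$ is a multiple of $\pi(f\ox I)$ for some permutation $\pi$ of the positions. The span of the maps $\pi(f\ox I)$ is therefore stable under the commutant. This span contains every intertwiner $T:V_\eta\ox V\to V^{\ox(m+1)}$, because $T=[T(f\ox I)^\dagger](f\ox I)$. By Eq.~\eqref{eq:span}, $\cP_{m+1}(\eta\ox V)$ is spanned by the maps $F\ox z_a$ with $F\in\cP_m(\eta)$. Thus
\begin{equation}
h_{m+1}(\eta\ox V)\le h_m(\eta)\le N_m .
\end{equation}
It remains to show that a representation $\zeta$ optimal at $m+1$ has the form $\eta\ox V$ with $\eta\subseteq\cL$. We use that $d_\lambda=\Theta(d^{|\lambda|})$ for each fixed partition $\lambda$.

\emph{The case $m=4$.}
Here $N_5\ge N_4\ge h_4(\eta)=\Omega(d^2)$. Let $E$ be the sum of the five permuted copies of $\cL\ox V$, so that $\dim E\le5d^3$. For $|S|=4$, the operator $R_S/d$ projects onto one of these copies. Hence $E$ is stable under $K$ and its commutant, and is a sum of full isotypic components.

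On $E^\perp$, these five operators vanish, so the commutant acts through permutations alone. The multiplicity spaces of the $K$-types in $E^\perp$ are therefore pairwise inequivalent irreducible representations of the symmetric group. By Schur--Weyl duality, each such type $\zeta$ occurs once in a single $V_\lambda$, and all other types in that $V_\lambda$ belong to $E$. Thus
\begin{equation}
h_5(\zeta)\le\frac{d_\lambda}{d_\lambda-5d^3}=1+O(d^{-2}).
\end{equation}
For large $n$, an optimal $\zeta$ must lie in $E$, so it has the required form.

\emph{The case $m=8$.}
Here $\eta$ is one-dimensional, and $N_9\ge N_8=\Omega(d^8)$. The multiplicities in $V^{\ox9}$ are bounded independently of $n$, so $h_9(\zeta)=O(d^9/d_\zeta)$. An optimal $\zeta$ therefore has $d_\zeta=O(d)$.

Let $\mathcal G$ be the finite Pauli group. Its element $iI$ acts on $\zeta$ as $i^9=i$, so the restriction of $\zeta$ to $\mathcal G$ is a multiple of $V$. Hence $\zeta\cong\eta'\ox V$, where $\eta'=\operatorname{Hom}_{\mathcal G}(V,V_\zeta)$ is an irreducible representation of $K$ of bounded dimension. Both $\mathcal G$ and the phases act trivially on $\eta'\ox\eta^{-1}$, so this is a representation of $\mathrm{Sp}(2n,\FF_2)$.

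These groups are nonabelian and simple for $n\ge3$, and their orders tend to infinity. By Jordan's theorem, a finite linear group of bounded dimension has an abelian normal subgroup of bounded index. So $\eta'\ox\eta^{-1}$ is trivial for large $n$, and $\zeta\cong\eta\ox V$.
\end{proof}

\end{document}
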